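# SUPERCONSISTENT ESTIMATION IN AN ADDITIVE MODEL WHEN THE LINK BETWEEN THE COMPONENTS IS PERSISTENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider additive time series models in which the component at lag $j$ is $\beta^j m$, and we allow $\beta$ to reach one. A sufficiently smooth function $m$ can then be estimated faster than $n^{-1/2}$.

For $\beta=1$, Markov regressors with transition density bounded above and below, and $m$ of Hölder smoothness $s$, we estimate the centered function in $L_1$ at the optimal rate $n^{-s/(s+1)}$. The errors have short memory but may depend on the regressors in any way. The estimate adapts to $s$, and comes with an adaptive confidence ball that is valid for all measurable $m$ with a given bound.

For independent uniform regressors and independent normal errors, we find the exact asymptotic minimax risk over Sobolev classes, uniformly in known $\beta\in[0,1]$. For $s>1/2$ and $m$ separated from zero, we also find the minimax rate for an unknown $\beta$ near one. Finally, we attain the rate $n^{-s/(s+1)}$, $s>1$, in a stationary Gaussian autoregression with $\beta=1$, for the shape of $m$ on an interval where $m$ crosses zero with negative derivative.

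*Key words and phrases:* Additive Models; Autoregression; Cointegration; Confidence Sets; Endogeneity; Minimax Risk; Random Matrices; Unit Roots.

*Short title.* Persistently Linked Additive Models

## 1 INTRODUCTION

Additive models whose components are multiples of one function were studied by Carroll, Härdle and Mammen (1999) as an approximation to a nonparametric GARCH model. They have since been developed for volatility (Linton and Mammen, 2005; Wang, Feng, Song and Yang, 2012) and for distributed lags (Linton and Mammen, 2008). In that work the influence of distant lags dies out. The link is then estimated at the parametric rate, and the function at the rate of a one-dimensional smoother. This paper shows that both conclusions change when the link is persistent.

We observe $(Y_t,X_t)$, $t=1,\ldots,n$, where

$$Y_t=\sum_{j=0}^{t-1}\psi_j\,m(X_{t-j})+\epsilon_t ,\tag{1}$$

and we put $Y_0=\epsilon_0=0$. Our main concern is the link

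$$\psi_j=\beta^j,\qquad 0\le\beta\le 1.\tag{2}$$

Theorem 6 of Carroll et al. (1999) shows that pooling $J$ equally precise component estimates divides the variance by $\sum_{j<J}\beta^{2j}$. This gain is unbounded as $J\to\infty$ and $\beta\to1$. We ask how well $m$ and $\beta$ can really be estimated.

For $\beta=1$ the usual balance, approximation error plus $(\text{complexity}/n)^{1/2}$, is replaced by approximation error plus $\text{complexity}/n$. A twice differentiable function is estimated at rate $n^{-2/3}$, in place of $n^{-2/5}$. For suitably mixing regressors this holds with endogenous errors and without instruments. It is thus a nonparametric counterpart of the superconsistency of cointegrating regressions (Stock, 1987). Under a monotonicity condition, the shape of $m$ can be estimated at this rate even in a stationary autoregression.

With independent uniform regressors and normal errors we describe the whole passage from $\beta<1$ to $\beta=1$. For smoothness $s$, the change occurs when $1-\beta$ is of order $n^{-s/(s+1)}$. Closer to one, pooling brings no further gain, and ignorance of $m$ slows the rate for $\beta$.

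Differencing turns (1), with $\beta=1$, into a regression whose error spectrum vanishes at zero. Antipersistent errors are known to improve rates for a design ordered in time (Beran and Feng, 2002), because a local average then contains consecutive errors. That mechanism is absent for a random design, where Yang (2001) and Xiao, Linton, Carroll and Mammen (2003) obtain, under their conditions, the usual rate or a slower one. Nonparametric cointegration (Karlsen, Myklebust and Tjøstheim, 2007; Wang and Phillips, 2009) applies the unknown function to the level of an integrated series, and also has slow rates.

Section 2 describes the estimates, and Section 3 gives their theory in the regression model. Section 4 applies the results to asymmetric long-run relations. Section 5 treats autoregression. The assumptions and proofs are collected in the appendix.

## 2 THE METHODS

As usual in additive models, functions are compared after centering. We write $\|f\|_p=\{E|f(X_t)-Ef(X_t)|^p\}^{1/p}$, and $\mathbf f$ for the vector $\{f(X_t)\}_{t\le n}$. Model (1) is $Y=A\mathbf m+\epsilon$, where $A$ is the lower triangular matrix with entries $\psi_{t-u}$.

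### 2.1 A Method Based on Block Sums

Let $\beta=1$, so that $\Delta Y_t=m(X_t)+\Delta\epsilon_t$. A smoothly weighted sum of $\ell$ consecutive values of $\Delta\epsilon_t$ has order $\ell^{-1/2}$. The same sum of $(m-f)(X_t)$ has order $\ell^{1/2}$ times the distance from $f$ to $m$. This suggests that one block detects distances of order $1/\ell$, and that $n/\ell$ blocks can screen about $2^{n/\ell}$ candidates.

For $\ell\in\{8,16,32,\ldots\}$ with $\ell\le n$, let $M=\lfloor n/\ell\rfloor$ and $w_j=\sin(4\pi\lceil j/2\rceil/\ell)$. Define the seminorm

$$[y]_\ell=\Big\{\frac1{M\ell}\sum_{b=1}^{M}\Big(\sum_{j=1}^{\ell}w_j\,y_{(b-1)\ell+j}\Big)^2\Big\}^{1/2}.\tag{3}$$

Following Barron and Cover (1991), take a list of functions $f_1,f_2,\ldots$ with $|f_i|\le1$, and code lengths $\kappa_i$ with $\sum_i2^{-\kappa_i}\le1$. Fix $\alpha\in(0,1/2)$. Let $\ell_i$ be the largest block length for which $M\ge\kappa_i+\log_2(1/\alpha)$. Indices with no such block length are dropped, and we assume that at least one remains. The estimate $\widehat m$ is the $f_i$ that minimizes

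$$[\Delta Y-\mathbf f_i]_{\ell_i}+1/\ell_i .\tag{4}$$

We denote the minimum by $\widehat\rho$.

### 2.2 A Method Based on Penalized Least Squares

Now let the weights be arbitrary and known, with $\psi_0=1$, and let the errors have variance $\sigma^2$. Let $\phi_1,\phi_2,\ldots$ be the trigonometric basis on $[0,1]$, without the constant. For $s,L>0$ put

$$\Theta=\Big\{\sum_j\theta_j\phi_j:\sum_j(\pi j)^{2s}\theta_j^2\le L\Big\},\qquad P_*=\{L(2s+1)\}^{\frac1{2s+1}}\Big\{\frac{s}{\pi(s+1)}\Big\}^{\frac{2s}{2s+1}}.$$

If the $\theta_j$ are observed with independent normal errors of variance $v\to0$, the minimax risk over $\Theta$ is asymptotically $P_*v^{2s/(2s+1)}$ (Pinsker, 1980).

In (1), an estimation error with mean square $r$ acts like white noise that has passed through the filter $A$. The information per coefficient should therefore be

$$\mathcal I_n(r)=\operatorname{tr}\{A^T(\sigma^2I+rAA^T)^{-1}A\}.\tag{5}$$

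We define $R_n$ by

$$R_n=P_*\,\mathcal I_n(R_n)^{-2s/(2s+1)}.\tag{6}$$

There is exactly one solution, since $r\mathcal I_n(r)$ increases from $0$ to $n$. Similar self-consistent equations occur for linear receivers (Tse and Hanly, 1999) and Gaussian process learning curves (Sollich, 1999).

Let $\nu=R_n\mathcal I_n(R_n)$ and $N=\nu(s+1)/s$. For $\eta\in(0,1]$ put

$$k=\lceil N/\eta\rceil,\qquad D(y)=\min\{y^s/(1-y^s)_+,\ \eta^{-2s-2}\},\qquad D_j=D(j/N).$$

Over functions $f=\sum_{j\le k}\theta_j\phi_j$, minimize

$$(Y-A\mathbf f)^T(\sigma^2I+\eta^sR_nAA^T)^{-1}(Y-A\mathbf f)+\mathcal I_n(R_n)\sum_{j\le k}D_j\theta_j^2 .\tag{7}$$

The minimizer has the form $\mathcal M(A^{-1}Y)$ for a linear smoother $\mathcal M$. Its $L_2$ projection onto $\Theta$ is denoted by $\widehat m_\eta$.

### 2.3 Estimating the Link

Suppose that (2) holds and that $\beta$ is only known to lie in $[1-\gamma,1]$. Build $\mathcal M$ from the first $n_1=\lfloor n/2\rfloor$ regressors, with link $1-\gamma$ and $\eta=1$. Apply it to $(Y_t)_{t\le n_1}$ and $(Y_{t-1})_{t\le n_1}$, and call the results $\widehat f$ and $\widehat g$.

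Split the remaining data into complete blocks of length $\ell=\lfloor\min(1/\gamma,n/M_0)\rfloor$, where $M_0$ is a constant. With $t_b=n_1+(b-1)\ell$, define instruments

$$V_{t_b+j}=\sin(\pi j/\ell)\operatorname{sign}(Y_{t_b-1}),\qquad j=1,\ldots,\ell.$$

Summing over these blocks, put

$$\widehat\beta=\frac{\sum_tV_t\{Y_t-\widehat f(X_t)\}}{\sum_tV_t\{Y_{t-1}-\widehat g(X_t)\}},\qquad \widehat m^*=\widehat f-\widehat\beta\,\widehat g.\tag{8}$$

This is an instrumental variables version of the construction of Robinson (1988).

## 3 ASYMPTOTIC THEORY FOR REGRESSION DATA

We start with $\beta=1$. Condition A places no restriction on the dependence between errors and regressors.

**THEOREM 1** *Under Condition A there is a constant $C$, depending only on the bound $K$ in A(ii), such that the estimate of Section 2.1 satisfies*

$$P\big\{\|\widehat m-m\|_1\le C(1+\sigma\alpha^{-1/2})\,\widehat\rho\,\big\}\ge1-2\alpha ,\tag{9}$$

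$$E\widehat\rho\le C\inf_i\Big\{\|f_i-m\|_2+(1+\sigma)\frac{\kappa_i+\log_2(1/\alpha)}{n}\Big\}.\tag{10}$$

Suppose that a class of functions has $\delta$-nets of log cardinality $O(\delta^{-r})$, and put such a net in the list for each $\delta=2^{-j}$. Then (9) and (10) give the rate $n^{-1/(1+r)}$ on this class. For Hölder smoothness $s$ on $[0,1]^p$ the rate is $n^{-s/(s+p)}$. Countably many classes can share one list, at the cost of adding a constant to the code lengths of each.

Given upper bounds for $K$ and $\sigma$, (9) is a confidence ball. It is valid for every measurable $m$ with $|m|\le1$, and its radius adapts to all the classes in the list. By contrast, in ordinary regression an $L_2$ ball that is valid without smoothness cannot shrink faster than $n^{-1/4}$ (Li, 1989).

Exogenous errors do not permit a better rate.

**THEOREM 2** *Let $\beta=1$, let the $X_t$ be i.i.d., and let the errors be i.i.d. $\mathrm{Normal}(0,\sigma^2)$ and independent of them. Let $\mathcal F$ be a finite set of centered functions such that $\|f-g\|_1\ge2\delta$ and $\|f-g\|_2\le K_1\delta$ for distinct $f,g\in\mathcal F$. There is a universal constant $C$ such that, if $\log|\mathcal F|\ge C(1+K_1n\delta/\sigma)$, then every estimate $\widetilde m$ satisfies*

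$$\max_{m\in\mathcal F}P(\|\widetilde m-m\|_1\ge\delta)\ge1/2.$$

For a uniform design on $[0,1]^p$, the usual sums of disjoint bumps give such a set in a Hölder ball, with $\log|\mathcal F|\asymp\delta^{-p/s}$. Hence $n^{-s/(s+p)}$ is optimal.

We next give the exact risk. Let $h_t$ be the $t$th diagonal element of $R_nA^T(\sigma^2I+R_nAA^T)^{-1}A$.

**THEOREM 3** *Assume Condition B. Let the weights be known, possibly depending on $n$, and suppose that for some $c>0$*

$$R_n+\max_th_t=O(n^{-c}).\tag{11}$$

*Then*

$$\inf_{\widetilde m}\sup_{m\in\Theta}E\|\widetilde m-m\|_2^2=\{1+o(1)\}R_n ,\qquad \lim_{\eta\to0}\limsup_{n\to\infty}\sup_{m\in\Theta}\frac{E\|\widehat m_\eta-m\|_2^2}{R_n}=1 .$$

**COROLLARY** *For the link (2), condition (11) holds, and uniformly in $\beta\in[0,1]$*

$$R_n\sim P_*\Big[\frac{\sigma(1+\beta)}{n}\big\{R_n+\sigma^2(1-\beta)^2\big\}^{1/2}\Big]^{2s/(2s+1)}.\tag{12}$$

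*For the fractional weights $\sum_j\psi_jz^j=(1-z)^{-d}$ with $d>1/2$, condition (11) holds and $R_n\asymp n^{-2sd/(s+d)}$.*

The pooling formula predicts the risk $P_*\{\sigma^2(1-\beta^2)/n\}^{2s/(2s+1)}$. By (12), this is correct if and only if $(1-\beta)n^{s/(s+1)}\to\infty$. If instead $(1-\beta)n^{s/(s+1)}\to0$, then

$$R_n\sim P_*^{(2s+1)/(s+1)}(2\sigma/n)^{2s/(s+1)}.$$

Finally, let the link be unknown. Fix $0<c_0<L^{1/2}\pi^{-s}$ and a sequence with $1/n\le\gamma_n\to0$. Define

$$\mathcal P_n=\{(\beta,m):1-\gamma_n\le\beta\le1,\ m\in\Theta,\ \|m\|_2\ge c_0\},$$

$$d_n=\big(\gamma_n+n^{-s/(s+1)}\big)(\gamma_n/n)^{1/2}.$$

**THEOREM 4** *Assume (2) and Condition B with $s>1/2$. Let $R_n$ be computed for the link $1-\gamma_n$.*

*(a) There is a $c>0$ such that $\liminf_n\inf_{\widetilde\beta}\sup_{\mathcal P_n}P(|\widetilde\beta-\beta|\ge cd_n)\ge1/4$.*

*(b) For every $\alpha>0$ there are $M_0$ and $C$ such that the estimates (8) satisfy*

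$$\limsup_n\sup_{\mathcal P_n}P\big(|\widehat\beta-\beta|>Cd_n\ \text{ or }\ \|\widehat m^*-m\|_2^2>CR_n\big)\le\alpha .$$

*(c) If $m$ is known, the minimax rate for $\beta$, in the same sense, is $\gamma_n^{3/2}n^{-1/2}$.*

Thus the rate for known $m$ remains attainable exactly when $n^{-s/(s+1)}=O(\gamma_n)$. For $\gamma_n\asymp1/n$ the rate is $n^{-2}$ when $m$ is known, and $n^{-2+1/(s+1)}$ when it is not. No finite amount of smoothness closes this gap.

## 4 NONPARAMETRIC MODELS FOR ASYMMETRIC LONG-RUN RELATIONS

A price $Y_t$ may respond differently to increases and decreases of a cost. If $X_t$ is the change in the cost, a standard specification is

$$Y_t=\theta^+\sum_{u\le t}\max(X_u,0)+\theta^-\sum_{u\le t}\min(X_u,0)+\epsilon_t ,$$

see Granger and Yoon (2002) and Shin, Yu and Greenwood-Nimmo (2014). This is (1) with $\beta=1$ and a piecewise linear $m$. Leaving $m$ free lets the data determine the permanent effect of a shock of each size, much as a news impact function does for volatility.

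The error then contains the transitory effects of the same shocks. For example, let the $X_t$ be i.i.d. and let

$$\epsilon_t=\sum_{j\ge0}g_j(X_{t-j})+e_t .$$

Here the $g_j$ are unknown centered functions with $\sum_j\sup|g_j|<\infty$, and $e_t$ is independent normal white noise. The additive component at lag $j$ is $m+g_j$. No fixed set of components identifies $m$, so pooling them is in general inconsistent. However, Condition A holds if $|m|\le1$. Theorem 1 therefore estimates a twice differentiable centered $m$ at rate $n^{-2/3}$, without estimating the $g_j$ or assuming that they are smooth.

## 5 ASYMPTOTICS FOR AUTOREGRESSION

So far the fast rates have come with an integrated response. They also occur when the response is fed back as the regressor and the series is stationary. Let

$$X_t=S_t+\epsilon_t,\qquad S_{t+1}=S_t+m(X_t),\tag{13}$$

where only $X_1,\ldots,X_n$ are observed. Then $X_t=S_1+\sum_{j=1}^{t-1}m(X_{t-j})+\epsilon_t$, which is the linked additive autoregression with $\beta=1$. Condition C requires that $m$ pull the series back, as $m(x)=-\tanh x$ does.

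Given $S_1$, multiplying $m$ by $1+\delta$ changes the conditional means by only $\delta(S_t-S_1)$. The information about the scale of $m$ is therefore of order $n$, and we concentrate on its shape. Let $\mathcal J$ be the interval in C(iii), with midpoint $x_0$, and let $\bar f$ be the average of $f$ over $\mathcal J$. Put

$$\Lambda(f)=\int_{\mathcal J}(x_0-x)f(x)\,dx,\qquad f^\circ=(f-\bar f)/\Lambda(f).$$

Condition C implies $\Lambda(m)>0$.

The partial sums of $m(X_t)$ stay bounded in probability, and we look for a candidate with the same property. Take the list of Section 2.1 with $\alpha=1/n$. Among the $f_i$ with $\Lambda(f_i)\neq0$, let $\widehat m$ minimize

$$\big([\mathbf f_i]_{\ell_i}+1/\ell_i\big)/|\Lambda(f_i)|.$$

**THEOREM 5** *Under Condition C, model (13) has a stationary, geometrically absolutely regular solution. For this solution put*

$$r_n=\inf_i\big[\{E|f_i(X_t)-m(X_t)|^4\}^{1/4}+(\kappa_i+\log n)/n\big].$$

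*If $r_n\to0$, then $\int_{\mathcal J}|\widehat m^\circ-m^\circ|=O_P(r_n)$. For each Hölder ball of order $s>1$ on $\mathbb R$, there is a list such that $r_n=O(n^{-s/(s+1)})$ for every $m$ in the ball that satisfies Condition C.*

## 6 DISCUSSION

A persistent link makes a few linear combinations of $m(X_1),\ldots,m(X_n)$ almost free of noise. Their number limits the number of coefficients of $m$ that can benefit. Equation (6) expresses this balance.

Several questions remain open. The block method searches a list that can be exponentially long. The method (7) only requires linear algebra, but we have analyzed it for exogenous errors and known $s$, $L$ and $\sigma$. Theorem 5 is an upper bound for a fixed $m$, and we have not proved a matching lower bound. Our errors are additive, so none of the theorems is a statement about GARCH models with multiplicative errors.

## REFERENCES

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1034–1054.

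Beran, J. and Feng, Y. (2002). Local polynomial fitting with long-memory, short-memory and antipersistent errors. *Annals of the Institute of Statistical Mathematics*, 54, 291–311.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34, 1734–1838. arXiv:2201.05142.

Carroll, R. J., Härdle, W. and Mammen, E. (1999). Estimation in an additive model when the components are linked parametrically. SFB 373 Discussion Paper 1999,1, Humboldt-Universität zu Berlin.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 290–308.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 265–289.

Granger, C. W. J. and Yoon, G. (2002). Hidden cointegration. Working paper, University of California, San Diego.

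Karlsen, H. A., Myklebust, T. and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Annals of Statistics*, 35, 252–299.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17, 1001–1008.

Linton, O. and Mammen, E. (2005). Estimating semiparametric ARCH($\infty$) models by kernel smoothing methods. *Econometrica*, 73, 771–836.

Linton, O. and Mammen, E. (2008). Nonparametric transformation to white noise. *Journal of Econometrics*, 142, 241–264.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM*, 62, Article 21.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer, London.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 120–133.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, 56, 931–954.

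Shin, Y., Yu, B. and Greenwood-Nimmo, M. (2014). Modelling asymmetric cointegration and dynamic multipliers in a nonlinear ARDL framework. In *Festschrift in Honor of Peter Schmidt*, 281–314. Springer, New York.

Sollich, P. (1999). Learning curves for Gaussian processes. *Advances in Neural Information Processing Systems*, 11, 344–350.

Stock, J. H. (1987). Asymptotic properties of least squares estimators of cointegrating vectors. *Econometrica*, 55, 1035–1056.

Tse, D. N. C. and Hanly, S. V. (1999). Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Transactions on Information Theory*, 45, 641–657.

Wang, L., Feng, C., Song, Q. and Yang, L. (2012). Efficient semiparametric GARCH modeling of financial volatility. *Statistica Sinica*, 22, 249–270.

Wang, Q. and Phillips, P. C. B. (2009). Structural nonparametric cointegrating regression. *Econometrica*, 77, 1901–1948.

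Xiao, Z., Linton, O. B., Carroll, R. J. and Mammen, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *Journal of the American Statistical Association*, 98, 980–992.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli*, 7, 633–655.

## 7 APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A scalar added to a matrix stands for that multiple of the identity.

### 7.1 Assumptions

**Condition A**

(i) Model (1) holds with $\psi_j\equiv1$, and $m$ is measurable with $|m|\le1$.

(ii) The $X_t$ form a stationary Markov chain. Its transition density with respect to the stationary law lies in $[1/K,K]$. Any i.i.d. sequence qualifies, with $K=1$.

(iii) The errors have mean zero and finite fourth moments. For every $t$,
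$$\sum_u|\operatorname{cov}(\epsilon_t,\epsilon_u)|\le\sigma^2,\qquad\sum_{u_1,u_2,u_3}|\operatorname{cum}(\epsilon_t,\epsilon_{u_1},\epsilon_{u_2},\epsilon_{u_3})|\le\sigma^4 .$$

**Condition B**

(i) Model (1) holds with $\psi_0=1$ and $m\in\Theta$.

(ii) The $X_t$ are i.i.d. uniform on $[0,1]$.

(iii) The errors are i.i.d. $\mathrm{Normal}(0,\sigma^2)$ and independent of the regressors.

**Condition C**

(i) The errors in (13) are i.i.d. $\mathrm{Normal}(0,\sigma^2)$ and independent of $S_1$.

(ii) The function $m$ is measurable, $|m|\le1$, and $\limsup_{|x|\to\infty}\operatorname{sign}(x)m(x)<0$.

(iii) On a given compact interval $\mathcal J$, the function $m$ has a continuous, strictly negative derivative. It has a zero in the interior of $\mathcal J$.

### 7.2 Proof of Theorem 1

The proof is a small-ball argument in the sense of Mendelson (2015). We use the following inequality of Esseen (1968). If the $\xi_j$ are independent and the $\xi_j'$ are independent copies, then for all $a>0$

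$$\sup_yP\Big(\Big|\sum_j\xi_j-y\Big|\le a\Big)\le C\Big[\sum_jE\min\{1,(\xi_j-\xi_j')^2/a^2\}\Big]^{-1/2},\tag{14}$$

with $C$ universal. Also, if $|\xi|\le4$, $x\ge1/\ell$ and $a=x\ell^{1/2}$, then

$$E|\xi|\le x(Q^{1/2}+4Q),\qquad\text{where } Q=\ell\,E\min(1,\xi^2/a^2).\tag{15}$$

Indeed, the event $|\xi|\le a$ contributes at most $a(Q/\ell)^{1/2}$, and its complement at most $4Q/\ell$.

The weights satisfy $w_0=w_\ell=0$, $\sum_jw_j=0$, $w_{2j-1}=w_{2j}$ and $|w_{j+1}-w_j|\le4\pi/\ell$. At least $\ell/4$ odd indices have $w_j^2\ge1/2$.

Fix $h$ with $|h|\le2$. We claim that, with probability at least $1-2^{-M}$,

$$\|h\|_1\le C([\mathbf h]_\ell+1/\ell).\tag{16}$$

Put $x=\|h\|_1/C_1$, with $C_1$ to be chosen. If $x<1/\ell$ there is nothing to prove. Otherwise apply (15) to $\xi=h(X)-h(X')$, where $X$ and $X'$ are independent with the stationary law. Since $E|\xi|\ge\|h\|_1$, we get $Q^{1/2}+4Q\ge C_1$.

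Condition on the regressors with even index. Those with odd index are then independent, with densities at least $K^{-3}$ with respect to the stationary law. Call a block *small* if its weighted sum of $h(X_t)$ in (3) is at most $a=x\ell^{1/2}$ in absolute value. By (14), each block is small with conditional probability at most $C(K^{-6}Q/8)^{-1/2}$. This is at most $1/16$ if $C_1=C_1(K)$ is large. The blocks are conditionally independent, so half or more are small with probability at most $2^M16^{-M/2}=2^{-M}$. Outside this event $[\mathbf h]_\ell\ge x/\sqrt2$, which proves (16).

Next put $\Xi=\max_\ell\ell[\Delta\epsilon]_\ell$. Summation by parts gives

$$\sum_{j=1}^\ell w_j\Delta\epsilon_{t+j}=\sum_{j=0}^{\ell-1}(w_j-w_{j+1})\epsilon_{t+j}.$$

For different blocks these coefficient vectors have disjoint supports, and each has squared length at most $C/\ell$. Hence $\ell^2[\Delta\epsilon]_\ell^2=\epsilon^T\Pi\epsilon$, where $\Pi\succeq0$ has rank $M$ and norm at most $C/M$. By A(iii), this form has mean at most $C\sigma^2$ and variance at most $3\sigma^4\|\Pi\|_F^2\le C\sigma^4/M$. The sum of $1/M$ over the dyadic block lengths is bounded. Therefore $E\Xi^2\le C\sigma^2$.

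Apply (16) to all pairs $(m-f_i,\ell_i)$. The failure probabilities sum to at most $\sum_i\alpha2^{-\kappa_i}\le\alpha$. Since $\mathbf m-\mathbf f_i=\Delta Y-\mathbf f_i-\Delta\epsilon$, on the remaining event

$$\|\widehat m-m\|_1\le C(1+\Xi)\widehat\rho .$$

Markov's inequality for $\Xi^2$ now gives (9).

By A(ii), the transition operator has norm at most $1-1/K$ on centered functions in $L_2$. Since the weights sum to zero, $E[\mathbf h]_\ell^2\le2K\|h\|_2^2$. So for each retained index,

$$E\widehat\rho\le C\{\|f_i-m\|_2+(1+\sigma)/\ell_i\}.$$

Maximality of $\ell_i$ gives $1/\ell_i\le4\{\kappa_i+\log_2(1/\alpha)\}/n$. For a dropped index, the term in braces in (10) is at least $c(1+\sigma)$, while $E\widehat\rho\le C(1+\sigma)$. This proves (10). ∎

### 7.3 Proof of Theorem 2

Let $m$ be uniform on $\mathcal F$ and fix $f\in\mathcal F$. Let $\Gamma$ be the average of $(\mathbf m-\mathbf f)(\mathbf m-\mathbf f)^T$ over $m$, given the regressors. Then $E\Gamma\preceq K_1^2\delta^2I$.

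The normal law maximizes entropy for given second moments, and $\log\det$ is concave. The $j$th singular value of the summation matrix $A$ is at most $Cn/j$. Hence the mutual information between $m$ and the data is at most

$$\tfrac12E\log\det(I+\sigma^{-2}A\Gamma A^T)\le\tfrac12\sum_{j\ge1}\log\Big(1+\frac{CK_1^2\delta^2n^2}{\sigma^2j^2}\Big)\le CK_1n\delta/\sigma .$$

Fano's inequality completes the proof. ∎

### 7.4 Two Lemmas on Random Matrices

Assume Condition B and (11). By rescaling we take $\sigma=1$ in Sections 7.4–7.7. Write $R=R_n$, $v=R/\nu$, $\delta=\eta^s$ and $\Sigma=(RA^TA)^{-1}$. The definitions give

$$h_t=\{(\Sigma+1)^{-1}\}_{tt},\qquad\operatorname{tr}(\Sigma+1)^{-1}=\nu,\qquad L(\pi N)^{-2s}=R/(2s+1).\tag{17}$$

In particular, $n^c\le\nu\le n$ and $R\ge cn^{-2s}$ for large $n$.

Let $Z$ have rows $z_t^T=\nu^{-1/2}\{\phi_1(X_t),\ldots,\phi_k(X_t)\}$. These are independent and centered, with $Ez_tz_t^T=I/\nu$ and $|z_t|^2\le2k/\nu$. Put

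$$B=(\Sigma+\delta)^{-1/2},\qquad W=BZ,\qquad D=\operatorname{diag}(D_j),\qquad G_x=(D+x+W^TW)^{-1}.$$

Since $B^2\preceq\delta^{-1}(\Sigma+1)^{-1}$, the columns $b_t$ of $B$ satisfy $|b_t|^2\le h_t/\delta$ and $\sum_t|b_t|^2\le\nu/\delta$. An event is called *overwhelming* if its complement has probability $o(n^{-a})$ for every $a$.

**LEMMA 1** *Fix $\eta$. Let $F$ and $H$ be nonrandom matrices of sizes $p\times n$ and $k\times q$, with $p\le n$, $q\le k$ and bounded norms. Suppose that $\|F\|_F^2=O(\nu)$ and that the columns of $F$ have length $O(n^{-c})$. Put $V=FZH$. The following hold on an overwhelming event.*

*(a) $\|V\|\le\nu^{-1/2}(\|F\|_F\|H\|+\|F\|\|H\|_F)+o(1)$.*

*(b) If $H^TH=I$, then $\min_{|\theta|=1}|V\theta|\ge\nu^{-1/2}(\|F\|_F-\|F\|q^{1/2})-o(1)$.*

*(c) If $FF^T=I$ and $H=I$, then $\min_{|y|=1}|V^Ty|\ge\nu^{-1/2}(k^{1/2}-p^{1/2})-o(1)$.*

*Proof.* For standard normal matrices $\Gamma$ of the appropriate sizes, the comparison inequalities of Gordon (1985) give

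$$E\|F\Gamma H\|\le\|F\|_F\|H\|+\|F\|\|H\|_F,$$

$$E\min_{\theta\in\mathbb R^q,\,|\theta|=1}|F\Gamma\theta|\ge\|F\|_F-\|F\|(q^{1/2}+2).$$

Together with Gaussian concentration, these prove (a) and (b) when $Z$ is replaced by $\nu^{-1/2}\Gamma$. Part (c) follows by transposition.

To pass to $Z$ we use the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1). Let $\mathcal X$ be a fixed symmetric $d\times d$ matrix plus a sum $\mathcal X_0$ of independent, centered, symmetric matrices of norm at most $\rho$. Put

$$\sigma_1^2=\|E\mathcal X_0^2\|,\qquad\sigma_*^2=\sup_{|y|=|y'|=1}E|\langle y,\mathcal X_0y'\rangle|^2 .$$

Consider also a Gaussian matrix with the same mean and covariance as $\mathcal X$. The theorem states that, with probability at least $1-de^{-u}$, the Hausdorff distance between the two spectra is at most

$$C(\sigma_*u^{1/2}+\rho^{1/3}\sigma_1^{2/3}u^{2/3}+\rho u).$$

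Apply this with $u=\log^2n$ to

$$\mathcal X=\begin{pmatrix}0&V^T\\V&-I\end{pmatrix}.$$

Here $d=O(n)$, $\rho=O(n^{-c})$, $\sigma_1=O(1)$ and $\sigma_*=O(\nu^{-1/2})$, so the distance is $o(1)$. The nonnegative eigenvalues of $\mathcal X$ are the $\lambda\ge0$ for which $\lambda(1+\lambda)$ is an eigenvalue of $V^TV$. All other eigenvalues are at most $-1$. This transfers (a) and (b). For (c), exchange $V$ and $V^T$. ∎

As a consequence, there is an overwhelming event $\mathcal E$, determined by the regressors, on which

$$\|G_0\|\le C_s,\tag{18}$$

where $C_s$ depends only on $s$. To see this, put $W_1=(\Sigma+1)^{-1/2}Z$, so that $W_1^TW_1\preceq W^TW$. Split $\theta=\theta'+\theta''$, with $\theta'$ supported on the first $\lfloor\nu/4\rfloor$ coordinates and $\theta''$ on the others. Lemma 1(b) gives $|W_1\theta'|\ge|\theta'|/3$.

On the other coordinates $D_j\ge c$ and $\sum D_j^{-1}\le C\nu$, with constants depending only on $s$. Lemma 1(a), with $H=D^{-1/2}$ restricted to these coordinates, gives $|W_1\theta''|\le C|D^{1/2}\theta''|$. Thus $|\theta|\le C(|W_1\theta|+|D^{1/2}\theta|)$, which is (18).

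**LEMMA 2** *For fixed $x,\eta\in(0,1]$ let*

$$q=q_n(x)=\nu^{-1}E\operatorname{tr}\{\Sigma+\delta+Z(D+x)^{-1}Z^T\}^{-1}.$$

*Then $\|EG_x-(D+x+q)^{-1}\|\to0$. Moreover, $\limsup_n|q-1|\to0$ as $(x,\eta)\to0$.*

*Proof.* Constants in this proof may depend on $x$ and $\eta$. Define

$$\mathcal D=\begin{pmatrix}D+x&0\\0&I\end{pmatrix},\qquad\mathcal S_t=\begin{pmatrix}0&z_tb_t^T\\-b_tz_t^T&0\end{pmatrix},\qquad\mathcal G=\Big(\mathcal D+\sum_t\mathcal S_t\Big)^{-1}.$$

Let $\mathcal G^t$ be the same inverse with $\mathcal S_t$ omitted. The $\mathcal S_t$ are skew-symmetric, so $\mathcal G$ and $\mathcal G^t$ have norm at most $1/x$. We have

$$\mathcal G_{11}=G_x,\qquad\mathcal G_{22}=\{I+W(D+x)^{-1}W^T\}^{-1},\qquad\mathcal G=\mathcal G^t-\mathcal G\mathcal S_t\mathcal G^t .$$

Put $\rho=\max_t|b_t|$, which tends to zero. Note that $\|\mathcal S_t\|\le C|b_t|$.

Fix unit vectors $y$ and $u$. For any vector $g=(g_1,g_2)$,

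$$|\mathcal S_tg|^2=|b_t|^2(z_t^Tg_1)^2+|z_t|^2(b_t^Tg_2)^2.$$

This gives $\sum_tE|\mathcal S_ty|^2\le C$. Now take $g=\mathcal G^tu$, which is independent of $z_t$. The first term has mean at most $C|b_t|^2/\nu$. The second is at most $C\{b_t^T(\mathcal Gu)_2\}^2+C\rho^2|\mathcal S_t\mathcal G^tu|^2$. Hence $U=\sum_tE|\mathcal S_t\mathcal G^tu|^2$ satisfies $U\le C+C\rho^2U$, and so $U\le C$.

Since $\mathcal S_t$ is centered and independent of $\mathcal G^t$,

$$E\,y^T\mathcal S_t\mathcal Gu=-E\,y^T\mathcal S_t\mathcal G\mathcal S_t\mathcal G^tu .$$

On the right, first replace $\mathcal G$ by $\mathcal G^t$. Then replace both factors $\mathcal S_t$ by one independent copy $\mathcal S_t'$, which does not change the mean. Finally replace both factors $\mathcal G^t$ by $\mathcal G$. The total error is at most

$$C\rho\,(E|\mathcal S_ty|^2)^{1/2}(E|\mathcal S_t\mathcal G^tu|^2)^{1/2}.$$

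These errors sum to $O(\rho)$, uniformly in $y$ and $u$.

Put $\widehat q=\nu^{-1}\operatorname{tr}(B^2\mathcal G_{22})$ and $\widehat r=\nu^{-1}\operatorname{tr}\mathcal G_{11}$, and note that $E\widehat q=q$. Averaged over the copies, $-\sum_t\mathcal S_t'\mathcal G\mathcal S_t'$ has diagonal blocks $\widehat qI$ and $\widehat rB^2$. Its off-diagonal blocks are $-\nu^{-1}\mathcal G_{21}^TB^2$ and $-\nu^{-1}B^2\mathcal G_{12}^T$, which have norm $O(1/\nu)$.

The matrix $\mathcal G-\mathcal G^t$ has rank at most two and norm at most $C|b_t|$. By the Efron–Stein inequality, $\widehat q$ and $\widehat r$ therefore have variances $O(1/\nu)$. Let $r=E\widehat r$. Taking means in $(\mathcal D+\sum_t\mathcal S_t)\mathcal G=I$ now gives, in operator norm,

$$(D+x+q)E\mathcal G_{11}=I+o(1),\qquad(I+rB^2)E\mathcal G_{22}=I+o(1).$$

This proves the first claim. It also gives

$$r=\nu^{-1}\sum_{j\le k}(D_j+x+q)^{-1}+o(1),\qquad q=\nu^{-1}\operatorname{tr}(\Sigma+\delta+r)^{-1}+o(1).$$

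The sequence $(q,r)$ is bounded. Consider a limit point. By the second equation and (17), $q$ lies between $1$ and $1/(\delta+r)$. Thus $q>1$ implies $qr\le1$, and $q<1$ implies $qr\ge1-\delta$. By the first equation,

$$qr=\frac{s+1}{s}\int_0^{1/\eta}\frac{q\,dy}{D(y)+x+q}.$$

The right side increases in $q$. As $(x,\eta)\to0$ it converges, for each $q>0$, to

$$\frac{s+1}{s}\int_0^1\frac{q(1-y^s)}{y^s+q(1-y^s)}\,dy .$$

This limit is strictly increasing and equals one at $q=1$. Hence, for any $a>0$, both $q\ge1+a$ and $q\le1-a$ are impossible when $x$ and $\eta$ are small. ∎

### 7.5 Proof of Theorem 3

Let $\iota$ denote any quantity with $\limsup_n|\iota|\to0$ as $(x,\eta)\to0$. Riemann sums and (17) give, for all $m\in\Theta$,

$$v\sum_{j\le k}\frac1{1+D_j}=(1+\iota)R,\qquad v\sum_{j\le k}\frac{D_j}{(1+D_j)^2}=\frac{(1+\iota)R}{2s+1},\qquad\sum_{j\le k}\frac{D_j^2\theta_j^2}{(1+D_j)^2}\le\frac R{2s+1}.\tag{19}$$

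The last bound uses $D_j/(1+D_j)\le(j/N)^s$.

*Upper bound.* Let $\theta$ contain the first $k$ coefficients of $m$, and let $m_>$ be the remainder of the series. Then $\|m_>\|_2^2\le\eta^{2s}R$, and

$$\nu^{-1/2}A^{-1}Y=Z\theta+\nu^{-1/2}\mathbf m_>+v^{1/2}\zeta,\qquad\zeta\sim\mathrm{Normal}(0,\Sigma).$$

With $G=G_0$, the minimizer of (7) is $\widehat\theta=\nu^{-1/2}GW^TBA^{-1}Y$. Hence

$$\widehat\theta-\theta=-GD\theta+v^{1/2}GW^TB\zeta+\nu^{-1/2}GW^TB\mathbf m_> .\tag{20}$$

Projection onto $\Theta$ does not increase the loss, and makes it bounded. So the complement of $\mathcal E$ contributes $o(R)$ to the risk.

On $\mathcal E$ we have $\|GW^T\|^2\le C_s$. The last term in (20) then has mean square at most

$$C_s\nu^{-1}\operatorname{tr}(B^2)\|m_>\|_2^2\le C_s\eta^sR.$$

Since $B\Sigma B\preceq I$ and $GW^TWG=G-GDG$, the sum of the first two terms has conditional mean square at most

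$$v\operatorname{tr}G+\operatorname{tr}\{(D\theta\theta^TD-vD)G^2\}.\tag{21}$$

On $\mathcal E$, replacing $G$ by $G_x$ and $G^2$ by $G_xG_{2x}$ changes each by at most $Cx$ in norm. By (19) and the bound on $D_j$, this changes (21) by at most $C_\eta xR$. The new matrices are bounded, so the restriction to $\mathcal E$ can then be removed at cost $o(R)$.

Put $\bar G_x=\{D+x+q_n(x)\}^{-1}$. The identity $G_xG_{2x}=(G_x-G_{2x})/x$ and Lemma 2 give

$$EG_xG_{2x}=\lambda\bar G_x\bar G_{2x}+o(1),\qquad\lambda=\{x+q_n(2x)-q_n(x)\}/x .$$

The diagonal entries of $\bar G_x$ are $(1+\iota)/(1+D_j)$, uniformly in $j$. Comparing first diagonal entries and using (18), we find $-o(1)\le\lambda\le C$ for small $x$ and $\eta$, with $C$ depending only on $s$.

By the last two relations in (19), the second term of (21) thus contributes at most $\iota R$. By the first relation, the first term contributes $(1+\iota)R$. Altogether, uniformly over $\Theta$,

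$$\big(E\|\widehat m_\eta-m\|_2^2/R\big)^{1/2}\le(1+\iota+C_\eta x)^{1/2}+C\eta^{s/2}.$$

Let $n\to\infty$, then $x\to0$, and then $\eta\to0$.

*Lower bound.* Put $T=(D+x)^{-1}$. Take the prior $\theta\sim\mathrm{Normal}(0,vT)$, with $m_>=0$. The prior mean of $\sum_j(\pi j)^{2s}\theta_j^2$ tends to

$$L\,\frac{(s+1)(2s+1)}s\int_0^{1/\eta}\frac{y^{2s}\,dy}{D(y)+x}.$$

The range $y>1$ contributes $O(\eta)$, and $\int_0^1y^s(1-y^s)dy=s/\{(s+1)(2s+1)\}$. So for fixed $x$ and small $\eta$, this limit is less than $L$.

The sum is a weighted sum of independent $\chi_1^2$ variables, with weights $O(1/\nu)$. Hence the prior gives $\Theta$ probability at least $1-e^{-c\nu}$. We may restrict attention to estimates with values in $\Theta$. The Cauchy–Schwarz inequality then shows that the minimax risk is at least the Bayes risk minus $o(R)$.

With $H=\Sigma+ZTZ^T$, the Bayes risk is $vE\operatorname{tr}(T-TZ^TH^{-1}ZT)$. Also $G_x=T-TZ^T(H+\delta)^{-1}ZT$. Since $ZT^2Z^T\preceq H/x$, the traces of these two matrices differ by at most

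$$x^{-1}\operatorname{tr}\big[H\{H^{-1}-(H+\delta)^{-1}\}\big]=x^{-1}\delta\operatorname{tr}(H+\delta)^{-1}.$$

The right side has mean $\delta\nu q/x$. By Lemma 2 and (19), the Bayes risk is at least $(1+\iota-\delta q/x)R$. Let $n\to\infty$, then $\eta\to0$, and then $x\to0$. ∎

### 7.6 Proof of the Corollary

We first bound the diagonal elements. Suppose that $\Psi(z)=\sum_j\psi_jz^j$ satisfies $|\Psi(z)|\le C|1-z|^{-d}$ on the unit disc, with $d>1/2$. This covers (2) with $d=1$, uniformly in $\beta$. With $e_t$ the $t$th unit vector,

$$\{rA^T(I+rAA^T)^{-1}A\}_{tt}=\min_y\{r|Ay|^2+|e_t-y|^2\}.$$

Take for $y$ the coefficients of

$$\chi(z)=\Big\{\frac{1-z}{1-(1-a)z}\Big\}^{\lceil d\rceil},\qquad0<a\le1/2,$$

started at time $t$ and cut off at time $n$. On the disc,

$$|\Psi\chi|\le C|1-(1-a)z|^{-d},\qquad|1-\chi|\le Ca|1-(1-a)z|^{-1}.$$

By Parseval's identity, the minimum is at most $C(ra^{1-2d}+a)$. For small $r$, the choice $a=r^{1/(2d)}$ bounds every diagonal element by $Cr^{1/(2d)}$.

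Next note that $\mathcal I_n(r)=\operatorname{tr}(A^{-1}A^{-T}+r)^{-1}$. Under (2), the matrix $A^{-1}A^{-T}$ differs in one diagonal entry from a tridiagonal Toeplitz matrix with eigenvalues

$$1+\beta^2-2\beta\cos\{\pi j/(n+1)\},\qquad j=1,\ldots,n.\tag{22}$$

Interlacing, and comparison of a monotone sum with its integral, give

$$r\mathcal I_n(r)=nr\big[\{r+(1-\beta)^2\}\{r+(1+\beta)^2\}\big]^{-1/2}+O(1),\tag{23}$$

uniformly in $r$ and $\beta$. Also $\mathcal I_n(r)\ge n/(4+r)$, so $R_n=O(n^{-2s/(2s+1)})$. This proves (11). Since $\nu\to\infty$, the remainder in (23) is negligible at $r=R_n$, and (12) follows.

For the fractional weights, take $\lfloor n/\ell\rfloor$ unit vectors with disjoint supports, each obtained by sampling a fixed smooth bump at $\ell$ points. For each such $y$, Parseval's identity and Hölder's inequality give

$$|A^{-T}y|^2\le|\Delta^{\lceil d\rceil}y|^{2d/\lceil d\rceil}\le C\ell^{-2d}.$$

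By Jensen's inequality, $\mathcal I_n(r)\ge\lfloor n/\ell\rfloor/(C\ell^{-2d}+r)$. Choose $\ell\asymp r^{-1/(2d)}$. Together with the diagonal bound, this shows that $r\mathcal I_n(r)\asymp nr^{1/(2d)}$ for $Cn^{-2d}\le r\le c$. Solving (6) gives the stated order of $R_n$, and hence (11). ∎

### 7.7 Proof of Theorem 4

Write $\gamma=\gamma_n$ and $A=A_{1-\gamma}$, where $A_\beta=(I-\beta\mathsf U)^{-1}$ and $\mathsf U$ is the lag matrix. By (12),

$$R_{n_1}\asymp R,\qquad d_n\asymp(\gamma+R^{1/2})(\gamma/n)^{1/2}.$$

*Upper bounds.* All stochastic orders are uniform over $\mathcal P_n$. Put $\tau=\max(1-\beta,1/n)\le\gamma$, and

$$\widetilde m=\widehat f-\beta\widehat g=\mathcal M(\mathbf m+A_\beta^{-1}\epsilon).$$

We have $\|AA_\beta^{-1}\|\le1+\gamma\|A\|\le2$. So the covariance of $A_\beta^{-1}\epsilon$ is at most four times that of $A^{-1}\epsilon$. Equations (18)–(20), with $\eta=1$, then give $\|\widetilde m-m\|_2=O_P(R^{1/2})$.

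On $\mathcal E$ we have $\|\mathcal M\|\le C\nu^{-1/2}\|B\|$. Moreover $\|B\|^2\le R/(R+\gamma^2)$ and $EY_t^2\le C/\tau$. Therefore

$$\|\widehat g\|_2=O_P\Big\{\Big(\frac n{\nu\tau}\Big)^{1/2}\frac{R^{1/2}}{\gamma+R^{1/2}}\Big\}.\tag{24}$$

The numerator of $\widehat\beta-\beta$ is

$$\sum_tV_t(m-\widetilde m)(X_t)+\sum_tV_t(\epsilon_t-\beta\epsilon_{t-1}).$$

Given the first half of the data, the first sum is a martingale, and it is $O_P\{(nR)^{1/2}\}$. After summation by parts within blocks, the second is a martingale in the errors with coefficients $O(\gamma+1/\ell)=O(\gamma)$. It is thus $O_P(\gamma n^{1/2})$.

In the denominator, the same martingale bound and (24) give $\sum_tV_t\widehat g(X_t)=o_P(n\tau^{-1/2})$. Let $M$ be the number of blocks and put $\mu_t=Y_t-\epsilon_t$. Conditioning each block on the past up to time $t_b-1$, we obtain

$$\sum_tV_tY_{t-1}=\Big\{\sum_{j=1}^\ell\beta^j\sin(\pi j/\ell)\Big\}\sum_{b=1}^M\operatorname{sign}(Y_{t_b-1})\mu_{t_b-1}+\xi .$$

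Here $\xi$ is a sum of martingale differences, and

$$E\xi^2\le CM\ell^3\le Cn^2/(M\tau).$$

The factor in braces is at least $c\ell$, because $\ell\le1/\gamma$. Also $\operatorname{sign}(Y_t)\mu_t\ge|\mu_t|-2|\epsilon_t|$.

For $t\ge n/3$ we have $\operatorname{var}(\mu_t)\ge c/\tau\to\infty$. The summands of $\mu_t$ are uniformly bounded, since $s>1/2$. The Berry–Esseen theorem gives $P(|\mu_t|\le a\tau^{-1/2})\le Ca+o(1)$. By Markov's inequality, with probability at least $1-2Ca-o(1)$, half of the $|\mu_{t_b-1}|$ exceed $a\tau^{-1/2}$. The sum of the $|\epsilon_{t_b-1}|$ is $O_P(M)$, which is negligible in comparison.

Choose $a$ small. Then choose $M_0$ large enough to control $\xi$, using $M\ge\lfloor M_0/2\rfloor$. With probability at least $1-\alpha/2-o(1)$, the denominator exceeds $cn\tau^{-1/2}$. On this event,

$$\widehat\beta-\beta=O_P\{(\gamma+R^{1/2})(\tau/n)^{1/2}\}.$$

By (24), on the same event $\|\widehat m^*-\widetilde m\|_2=|\widehat\beta-\beta|\,\|\widehat g\|_2=O_P\{(R/\nu)^{1/2}\}$. This proves (b). Taking $\widehat f=m$ and $\widehat g=0$ gives the upper bound in (c).

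*Lower bounds.* Compare $\beta=1-\gamma$ with $\beta'=\beta+\omega$, where $0<\omega\le\gamma/2$. Since $d_n=o(\gamma)$, this range contains the values used below. We have $A_{\beta'}=A(I+\Gamma)$ with $\Gamma=\omega\mathsf UA_{\beta'}$, and

$$\|\Gamma\|_F^2\le C\omega^2n/\gamma,\qquad\|A\Gamma\|_F^2\le C\omega^2n/\gamma^3 .$$

For a fixed $m$, the Kullback–Leibler divergence is $\|m\|_2^2\|A\Gamma\|_F^2/2$. It is small when $\omega$ is a small multiple of $\gamma^{3/2}n^{-1/2}$. Le Cam's two-point bound proves the lower bound in (c), and proves (a) when $\gamma\ge R^{1/2}$.

Now let $\gamma<R^{1/2}$, so that $\nu\asymp nR^{1/2}$ by (23). Take $\eta=1$. Let $m_0=c_1\phi_1$ with $c_0<c_1<L^{1/2}\pi^{-s}$. Under both links use the prior

$$m=m_0+\sum_{j\le k}\theta_j\phi_j,\qquad\theta_j\ \text{i.i.d. }\mathrm{Normal}(0,c_2v).$$

By (17), for small $c_2$ the constraints in $\mathcal P_n$ hold with prior probability tending to one. Given the regressors, the two marginal laws of $R^{-1/2}A^{-1}Y$ are normal. Their means are $R^{-1/2}\mathbf m_0$ and $R^{-1/2}(I+\Gamma)\mathbf m_0$, and their covariances are

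$$H=\Sigma+c_2ZZ^T,\qquad H'=\Sigma+c_2(I+\Gamma)ZZ^T(I+\Gamma)^T .$$

We claim that $H\succeq cI$ on an overwhelming event. By (22) and interlacing, $\Sigma$ has at most $1+Cn(c_3R)^{1/2}$ eigenvalues below $c_3$. This number is at most $\nu/4$ if $c_3\le1$ is small. Let the rows of $F$ be the corresponding orthonormal eigenvectors. Since $F^TF\preceq2(\Sigma+1)^{-1}$, Lemma 1 applies to $F$.

Split $y=y'+y''$, with $y'$ in this eigenspace and $y''$ orthogonal to it. Lemma 1(c) gives $|Z^Ty'|\ge|y'|/3$. Lemma 1(a) gives

$$|Z^Ty''|\le\|W\|\,|(\Sigma+1)^{1/2}y''|\le C|\Sigma^{1/2}y''|.$$

Hence $|y|\le C(|Z^Ty|+|\Sigma^{1/2}y|)$, which proves the claim.

The total variation distance between the two normal laws is at most

$$C\big\{R^{-1/2}|H^{-1/2}\Gamma\mathbf m_0|+\|H^{-1/2}(H'-H)H^{-1/2}\|_F\big\}.$$

By the claim and the bound $\|H^{-1/2}Z\|\le c_2^{-1/2}$, this is at most

$$C\big(R^{-1/2}|\Gamma\mathbf m_0|+\|\Gamma Z\|_F+\|\Gamma Z\|_F^2\big).$$

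Both $E|\Gamma\mathbf m_0|^2$ and $E\|\Gamma Z\|_F^2$ are at most $C\|\Gamma\|_F^2$. So if $\omega$ is a small multiple of $(R\gamma/n)^{1/2}\asymp d_n$, the two mixtures are within $1/4$ in total variation for large $n$. Le Cam's bound, applied to the mixtures, proves (a). ∎

### 7.8 Proof of Theorem 5

Constants in this proof may depend on $m$, $\sigma$ and $\mathcal J$.

*Stationarity.* The chain $S_t$ has bounded increments. By C(ii), its drift points towards zero and is bounded away from zero for large $|S_t|$. So $\exp(\lambda|S_t|)$ satisfies a geometric drift condition outside a compact set, for small $\lambda>0$.

By C(i) and C(iii), the law of an increment dominates a multiple of Lebesgue measure on a fixed neighborhood of zero. The multiple is bounded below on compact sets of states. The chain is therefore irreducible and aperiodic, and compact sets are small.

By Meyn and Tweedie (1993, Theorem 15.0.1), the chain is geometrically ergodic and its stationary law has an exponential moment. The stationary process $(S_t,X_t)$ is then geometrically absolutely regular.

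*A stability bound.* Let $U$ and $U'$ be independent and uniform on $\mathcal J$. Define

$$\Omega(f)=\inf_\varphi E\big|f(U)+f(U')-\varphi\{m(U)+m(U')\}\big|,$$

where the infimum is over measurable $\varphi$. We show that

$$\inf_{\lambda_0,\lambda_1}\int_{\mathcal J}|f-\lambda_0-\lambda_1m|\le C\,\Omega(f).\tag{25}$$

Change variables by $m$ and rescale $m(\mathcal J)$ to $[-1,1]$, so that $f$ becomes a function $g$ on $[-1,1]$. The Jacobian is bounded above and below.

Let $u$ be uniform on $[-1,1]$. Independently, let $y$ and $y'$ be i.i.d. with a smooth density supported in $[-1/4,1/4]$. The pairs $(u,y+y')$ and $(u/2+y,u/2+y')$ have the same sum, and both have bounded densities on $[-1,1]^2$. Define

$$\mathcal Tg(u)=2Eg(u/2+y)-Eg(y+y'),\qquad e=g-\mathcal Tg,$$

where the means are over $y$ and $y'$. Comparing the two pairs cancels $\varphi$ and gives $\int|e|\le C\Omega(f)$.

For integrable $g$ we have $\sup|(\mathcal Tg)''|\le C\int|g|$. For smooth $g$ we also have $\sup|(\mathcal Tg)''|\le\frac12\sup|g''|$. The smooth function $g_1=\mathcal Tg$ satisfies $g_1=\mathcal Te+\mathcal Tg_1$, and so $\sup|g_1''|\le C\int|e|$. Thus $g=e+g_1$ is within $C\Omega(f)$ of an affine function in $L_1$. This is (25).

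*The small-ball step.* Choose $K_0$ with $P(|S_t|>K_0)<1/64$. Let $\mathcal E_n$ be the event that $|S_t|>K_0$ for at most $n/64$ times $t\le n$. By the ergodic theorem, $P(\mathcal E_n)\to1$. Fix $f$ with $|f|\le1$, and a block length $\ell$. We claim that on $\mathcal E_n$, outside an event of probability at most $2^{-M}$,

$$\Omega(f)\le C([\mathbf f]_\ell+1/\ell).\tag{26}$$

Put $x=\Omega(f)/C_1$. As in Section 7.2 we may assume $x\ge1/\ell$, and we set $a=x\ell^{1/2}$. By (15), the number

$$Q=\ell\inf_{|\varphi|\le2}E\min\Big(1,\big[f(U)+f(U')-\varphi\{m(U)+m(U')\}\big]^2/a^2\Big)$$

satisfies $Q^{1/2}+4Q\ge C_1$.

Given the states at odd times, the pairs $(X_t,X_{t+1})$ with $t$ odd are independent. The law of each depends only on $(S_t,S_{t+2})$. Let $H_t=f(X_t)+f(X_{t+1})$, let $H_t'$ be a conditionally independent copy, and let $w$ be the common weight of the pair. Put

$$\chi_t=E\big[\min\{1,w^2(H_t-H_t')^2/a^2\}\,\big|\,S_t,S_{t+2}\big],\qquad\bar\chi_t=E(\chi_t\mid S_t).$$

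Call an odd time *good* if $w^2\ge1/2$ and $|S_t|\le K_0$. At a good time, the density of $(X_t,X_{t+1})$ given $S_t$ is bounded below on $\mathcal J^2$. Given $S_t$, we can write $H_t'$ as a function of $S_{t+2}-S_t=m(X_t)+m(X_{t+1})$ and an independent uniform variable. Conditioning on that variable shows that $\bar\chi_t\ge cQ/\ell$.

Call a block *rich* if it has at least $\ell/8$ good times, and *small* if its weighted sum of $f(X_t)$ is at most $a$ in absolute value. In a rich block, $\sum\bar\chi_t\ge Q_1=cQ/8$.

Since $e^{-\chi}\le1-\chi/2$ on $[0,1]$, the variable $\exp\sum(\bar\chi_t/2-\chi_t)$, summed over a block, has mean at most one given the past of that block. So the block is rich with $\sum\chi_t\le Q_1/4$ with conditional probability at most $e^{-Q_1/4}$. When $\sum\chi_t>Q_1/4$, apply (14) given the states at odd times. For large $C_1$, the conditional probability that the block is both rich and small is therefore at most

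$$e^{-Q_1/4}+CQ_1^{-1/2}\le2^{-8}.$$

It follows that $M/4$ or more blocks are both rich and small with probability at most $2^M2^{-2M}=2^{-M}$.

A block that is not rich contains more than $\ell/8$ times with $|S_t|>K_0$. Since $n\le2M\ell$, on $\mathcal E_n$ there are at most $M/4$ such blocks. At least half of the blocks are then not small, so $[\mathbf f]_\ell\ge x/\sqrt2$. This proves (26).

*Conclusion.* By a union bound, (26) holds for all pairs $(f_i,\ell_i)$ with probability at least $P(\mathcal E_n)-1/n$. Let $\widehat\rho$ be the minimum of the criterion in Section 5. By (25) and centering, there is then a $\lambda$ with

$$\int_{\mathcal J}|\widehat m^\circ-\lambda m^\circ|\le C\widehat\rho .$$

Since $\Lambda(\widehat m^\circ)=\Lambda(m^\circ)=1$, we get $|1-\lambda|\le C\widehat\rho$. Hence $\int_{\mathcal J}|\widehat m^\circ-m^\circ|\le C\widehat\rho$.

We have $m(X_t)=S_{t+1}-S_t$, and $S_t$ has summable autocovariances. Summation by parts gives $E[\mathbf m]_\ell^2\le C/\ell^2$. Davydov's covariance inequality gives

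$$E[\mathbf f-\mathbf m]_\ell^2\le C\{E|f(X_t)-m(X_t)|^4\}^{1/2}.$$

Take an index that attains $r_n$ within a factor of two. It is retained for large $n$. For this index $\Lambda(f_i)\to\Lambda(m)>0$, because the density of $X_t$ is bounded below on $\mathcal J$. Hence $E\widehat\rho=O(r_n)$.

Finally, consider a Hölder ball of order $s$. On each interval $[j,j+1)$ take a net with uniform accuracy $\delta(1+|j|)^{2s}$, using the zero function when this accuracy exceeds one. The product net has log cardinality at most

$$C\delta^{-1/s}\sum_j(1+|j|)^{-2}\le C\delta^{-1/s}.$$

Its approximation error in $L_4$ is $O(\delta)$, since $X_t$ has all moments. List these nets for $\delta=2^{-i}$, $i\ge1$, with code length $i$ plus the binary logarithm of the cardinality. Choosing $\delta\asymp n^{-s/(s+1)}$ gives $r_n=O(n^{-s/(s+1)})$. ∎
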